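# Permutation Inference for Restricted Mean Survival Times with Relative Error Bounds down to Exponentially Small Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted mean survival time (RMST) is a common effect measure in trials with non-proportional hazards. Ditzhaus, Yu and Xu (2021) proved that the permutation distribution of the studentized RMST difference is asymptotically standard normal. This justifies their test at a fixed level for groups of comparable size, but it gives no rate and does not cover small $p$-values. We replace the limit theorem by a finite-sample tail expansion that allows ties and any allocation ratio. It gives the optimal rate $m^{-1/2}$, where $m$ is the smaller group size, and a formula for the actual level. The formula shows that, in general, the ratio of actual to nominal level tends to one only if $\log(1/\alpha)=o(m^{1/3})$. We then remove this restriction by permuting the censored-data likelihood ratio. The resulting test and confidence intervals have error probability $\alpha\{1+O(\sqrt{\log(1/\alpha)/m})\}$ for all $\alpha\in[e^{-cm},1/2]$, also under unequal survival and censoring distributions.

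**Keywords:** Kaplan–Meier estimator, large deviations, likelihood ratio, permutation test, restricted mean survival time.

## 1 Introduction

When survival curves cross or separate late, a hazard ratio is hard to interpret. Many trials therefore report the restricted mean survival time (RMST), the area under the survival curve up to a horizon $\tau$. Because the normal approximation for an RMST difference is liberal in small groups, Horiguchi and Uno (2020) proposed a permutation test, which is exact for exchangeable data. Ditzhaus et al. (2021) studentized this test, following Neuhaus (1993), Janssen (1997) and Chung and Romano (2013), and so made it asymptotically valid without exchangeability. Later work on the RMST covers multiple contrasts in factorial designs (Munko et al., 2024) and covariate-adaptive randomization (Zhai and Hu, 2026).

To our knowledge, the guarantees for RMST permutation tests outside exchangeability are all limit theorems at a fixed level. They leave open (i) how fast the error vanishes, (ii) whether the groups must be of comparable size, and (iii) whether a small $p$-value can be trusted. The last question arises whenever a level is divided among many endpoints, subgroups or biomarkers. It calls for a bound on the *relative* error.

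More is known for uncensored data. Hu et al. (2007) bounded the relative tail error of the finite-population Student statistic, and Liu et al. (2026) treated double-index permutation statistics. For self-normalized sums of independent variables, the cubic correction to the normal tail can be found in Wang (2011). Kolassa and Robinson (2011) obtained saddlepoint approximations for a likelihood-ratio-like function of permuted means under a smoothness condition. Their work, and the large deviation optimality of empirical likelihood (Kitamura, 2001), suggest that likelihood ratios are the right statistics for far tails. These results do not cover the present problem. The Kaplan–Meier integral is not a function of finitely many sample means, ties are allowed, and the null hypothesis does not make the data exchangeable.

Here we answer all three questions. We expand the permutation and sampling tails of the studentized statistic and determine the levels at which its test remains accurate. We then prove that the likelihood ratio has normal tails, with small relative error, down to exponentially small probabilities. This statistic is not new: it goes back to Thomas and Grunkemeier (1975), and Zhou (2021) used it for RMSTs with a chi-square calibration. Our contribution is the tail theory for both statistics.

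Section 2 states the results, Section 3 shows by two examples that they are sharp, and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Methodology

Let
$$T_{ij}\sim S_i,\qquad C_{ij}\sim G_{ij}\qquad(i=1,2;\ j=1,\dots,n_i)$$
be mutually independent survival and censoring times with arbitrary survival functions. The censoring law may depend on the patient, which covers fixed staggered entry. We observe $X_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\}$. Put
$$n=n_1+n_2,\qquad m=\min(n_1,n_2),\qquad \mu_i=\mu(S_i)=\int_0^\tau S_i(t)\,dt,\qquad\theta=\mu_1-\mu_2 .$$

Let $\Delta N_i(t)$ and $Y_i(t)$ count the events at $t$ and the patients at risk at $t$ in group $i$. The Kaplan–Meier curves $\widehat S_i$, continued horizontally, give the estimator $\widehat\theta$ and the studentized statistic
$$W(\theta')=\frac{\widehat\theta-\theta'}{\widehat\sigma},\qquad
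\widehat\sigma^2=\sum_{i}\sum_{t<\tau}\Big(\int_t^\tau\widehat S_i\Big)^2\frac{\Delta N_i(t)}{Y_i(t)\{Y_i(t)-\Delta N_i(t)\}} .$$
Any fixed convention may be used if $\widehat\sigma$ is zero or undefined. We write $W^\pi$ for $W(0)$ after a random permutation of the group labels, and $\Pr^\pi$ for probabilities given the data.

Theorem 2 of Ditzhaus et al. (2021) states that $W^\pi$ converges conditionally to $N(0,1)$, in probability. It concerns fixed laws with $G_{ij}=G_i$, $\Pr(X_{ij}\ge\tau)>0$ and positive limiting variance, and it requires $n_1/n$ to have a limit in $(0,1)$.

Let $P_i$ be the average law of $(X_{ij},\delta_{ij})$ in group $i$, let $P_0=(n_1P_1+n_2P_2)/n$, and let $\widehat P$ be the pooled empirical law. Put $b(P)=E_P\{\delta(1-X/\tau)_+^2\}$ and fix $\rho\in(0,1)$. Our condition on the model is
$$\min_{i=1,2}P_i(X\ge\tau)\ge\rho,\qquad b(P_0)\ge\rho,\qquad \sum_{i=1}^2\frac m{n_i}\,b(P_i)\ge\rho. \tag{1}$$
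The last two inequalities exclude vanishing variances. They hold for every allocation if $b(P_1),b(P_2)\ge\rho$. The assumptions of Ditzhaus et al. imply (1) for some $\rho$ and all large $n$.

For the permutation distribution we need no model, only the observable condition
$$\widehat P(X\ge\tau)\ge\rho/2,\qquad b(\widehat P)\ge\rho/2. \tag{2}$$
Under (1), Hoeffding's inequality shows that (2) fails with probability at most $2e^{-n\rho^2/2}$.

Throughout, the positive constants $c,C,m_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\rho$. We assume $m\ge m_0$ and write $\bar\Phi=1-\Phi$ for the standard normal tail.

### 2.1 Studentized permutation test and its likelihood ratio version

For a law $P$ of $(X,\delta)$, let $y(t)=P(X\ge t)$, $\nu(t)=P(X\le t,\delta=1)$ and $dA=d\nu/y$. Let $S=\prod(1-dA)$ be the product integral and $h(t)=\int_t^\tau S$. The influence function of the RMST is
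$$\psi_P(X,\delta)=\int_{[0,\tau)}\frac{h(t)}{y(t)-\Delta\nu(t)}\Big[\mathbf 1\{X\ge t\}\,dA(t)-\delta\,d\mathbf 1\{X\le t\}\Big]. \tag{3}$$
With $E\psi_i^k=\int\psi_{P_i}^k\,dP_i$, define the skewness
$$\gamma(P_1,P_2)=\frac{E\psi_1^3/n_1^2-E\psi_2^3/n_2^2}{(E\psi_1^2/n_1+E\psi_2^2/n_2)^{3/2}} .$$
We abbreviate $\gamma=\gamma(P_1,P_2)$, $\gamma_0=\gamma(P_0,P_0)$ and $\gamma^\pi=\gamma(\widehat P,\widehat P)$. Under (1) and (2), all three are $O(m^{-1/2})$. Finally, put
$$\eta(x)=\frac{1+x}{\sqrt m}+\frac{x^4}m .$$

**Theorem 1.** *Let $0\le x\le c\sqrt m$.*

*(i) For every data set satisfying (2),*
$$\Pr\nolimits^\pi(\pm W^\pi>x)=\bar\Phi(x)\exp\{\mp\gamma^\pi x^3/3+O(\eta(x))\}.$$
*In particular, $\sup_{t}|\Pr^\pi(W^\pi\le t)-\Phi(t)|\le C/\sqrt m$.*

*(ii) Under (1),*
$$\Pr\{\pm W(\theta)>x\}=\bar\Phi(x)\exp\{\mp\gamma x^3/3+O(\eta(x))\}.$$

By the Borel–Cantelli lemma, part (i) contains Theorem 2 of Ditzhaus et al. with almost sure convergence and a rate. The two parts also show what studentization leaves uncorrected. It matches the variances of the two distributions but not their skewness, and the skewness enters the tail multiplied by $x^3$.

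To remove this effect, consider curves $S_i'(t)=\prod_{t'\le t}(1-a_{it'})$, with hazards $a_{it'}\in[0,1]$ at the event times $t'<\tau$ of group $i$. Define
$$\ell_i(S_i')=\sum_{t<\tau}\big[\Delta N_i(t)\log a_{it}+\{Y_i(t)-\Delta N_i(t)\}\log(1-a_{it})\big],\qquad
D(S')=\sum_i\{\ell_i(\widehat S_i)-\ell_i(S_i')\}.$$
The signed root of the likelihood ratio is
$$R(\theta')=\operatorname{sign}(\widehat\theta-\theta')\,\big[2\min\{D(S'):\mu(S_1')-\mu(S_2')=\theta'\}\big]^{1/2},$$
where $\min\emptyset=\infty$. Let $R^\pi$ be the permuted version of $R(0)$.

**Theorem 2.** *Let $0\le x\le c\sqrt m$.*

*(i) For every data set satisfying (2),*
$$\Pr\nolimits^\pi(\pm R^\pi>x)=\bar\Phi(x)\Big\{1+O\Big(\frac{1+x}{\sqrt m}\Big)\Big\}.$$

*(ii) Under (1), the same formula holds for $\Pr\{\pm R(\theta)>x\}$.*

Thus the cubic term disappears, and so do all higher terms in the exponent. The proof explains why. Up to a thin boundary layer, $\{R>x\}$ is a Neyman–Pearson region against an explicit alternative whose Kullback–Leibler divergence is exactly $x^2/2$. The same construction works for sampling and for permutation.

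Let $q_W$ and $q_R$ be the $(1-\alpha)$-quantiles of $|W^\pi|$ and $|R^\pi|$ given the data, and set
$$I_W=\{\theta':|W(\theta')|\le q_W\},\qquad I_R=\{\theta':|R(\theta')|\le q_R\}.$$
The corresponding tests reject $\mathcal H_0:\mu_1=\mu_2$ when the interval excludes zero. The first is the procedure of Ditzhaus et al. Being permutation tests, both have size at most $\alpha$ for exchangeable data of any sample size.

**Corollary 1.** *Assume (1). Let $e^{-cm}\le\alpha\le1/2$ and $z=\Phi^{-1}(1-\alpha/2)$. Then*
$$\Pr(\theta\notin I_W)=\alpha\,\frac{\cosh(\gamma z^3/3)}{\cosh(\gamma_0z^3/3)}\,e^{O(\eta(z))}, \tag{4}$$
$$\Pr(\theta\notin I_R)=\alpha\Big\{1+O\Big(\sqrt{\log(1/\alpha)/m}\Big)\Big\}. \tag{5}$$
*If $|\theta|\ge C\tau z/\sqrt m$, both tests have power at least $1-C\exp(-cm\theta^2/\tau^2)$.*

Consider a sequence with $m\to\infty$ and $\log(1/\alpha)=o(m)$. By (5), the actual level of the likelihood ratio test divided by $\alpha$ always tends to one.

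Now suppose that $\sqrt m|\gamma|$ and $\sqrt m|\gamma_0|$ have different limits. Since $z^2\asymp\log(1/\alpha)$ and $\eta(z)=o(1+z^3/\sqrt m)$, formula (4) shows that the ratio for the studentized test tends to one *if and only if* $\log(1/\alpha)=o(m^{1/3})$. In a balanced design $\gamma_0=0$, so the failure is in the liberal direction.

### 2.2 Confidence intervals for the RMST ratio

The hypotheses $\mu_1-\mu_2=0$ and $\mu_1/\mu_2=1$ have the same likelihood ratio. The quantile $q_R$ can therefore be reused, without a transformation or a second variance estimator. Let
$$I_{\rm rat}=\{r>0:\ \mu(S_1')=r\mu(S_2')\text{ for some }S'\text{ with }D(S')\le q_R^2/2\}.$$

**Corollary 2.** *Under the assumptions of Corollary 1,*
$$\Pr(\mu_1/\mu_2\notin I_{\rm rat})=\alpha\Big\{1+O\Big(\sqrt{\log(1/\alpha)/m}\Big)\Big\}.$$

## 3 Examples

In both examples, $\tau=1$ and $n_1=n_2=m$.

### 3.1 Equal survival, unequal censoring

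In both groups, let a patient die at time $1/2$ with probability $1/4$ and survive beyond $1$ otherwise. Group 1 is uncensored. In group 2, each patient is censored at time $1/4$ with probability $1/2$ and is uncensored otherwise. From (3),
$$E\psi_1^2=\tfrac3{64},\qquad E\psi_1^3=-\tfrac3{256},\qquad E\psi_2^2=2E\psi_1^2,\qquad E\psi_2^3=4E\psi_1^3 .$$
Hence $\gamma=2/(3\sqrt m)$, and the studentized test has level $\alpha\cosh\{2z^3/(9\sqrt m)\}e^{O(\eta(z))}$. For $\alpha=e^{-\sqrt m}$, this exceeds $\alpha$ by a factor of at least $\exp(cm^{1/4})$, although the survival curves coincide. The likelihood ratio test has level $\alpha\{1+O(m^{-1/4})\}$.

### 3.2 Sharpness of the error terms

Let the pooled data consist of $m$ events at time $1/2$ and $m$ observations beyond $1$. If a permutation puts $m(1-a)/2$ events into group 1, then for $0\le a<1$,
$$W^\pi=a\sqrt{\frac{2m}{1-a^2}},\qquad (R^\pi)^2=2m\{(1+a)\log(1+a)+(1-a)\log(1-a)\}.$$
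Since $a$ lies on a lattice of span $2/m$, consecutive values of either statistic in $[0,c\sqrt m]$ are $\asymp m^{-1/2}$ apart. Between them the permutation tail is constant, while $\log\bar\Phi(x)$ changes by an amount $\asymp(1+x)/\sqrt m$. So neither the error order in Theorem 2(i) nor the rate $m^{-1/2}$ in Theorem 1(i) can be improved.

The range of levels is also sharp up to the constant $c$. The observed allocation has permutation probability at least $4^{-m}$, so neither test can reject when $\alpha<4^{-m}$.

## 4 Discussion and remarks

At a fixed level, both permutation methods have error $O(m^{-1/2})$, whatever the allocation. By (21) below, their confidence limits differ by only $O_P(1/m)$, so the likelihood ratio costs nothing to first order.

The methods separate at small levels. Suppose that $k$ arbitrarily dependent comparisons, each satisfying (1), are tested at level $\alpha/k$. With the likelihood ratio, the familywise error rate is at most $\alpha+o(1)$ whenever $\log k=o(m)$. For the studentized test, (4) gives this guarantee when $\log k=o(m^{1/3})$.

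Our results concern the full permutation distribution. If $\alpha$ is too small for Monte Carlo evaluation, Theorem 2(ii) allows $q_R$ to be replaced by $z$. This preserves (5) but gives up exactness under exchangeability.

The constants are not explicit and we report no simulations, so the theorems do not rank the two methods at a particular small sample size. We have also kept the assumption that a positive fraction of patients is at risk at $\tau$. Horizons at the very end of follow-up remain to be treated.

## Appendix A: Notation and treatment of ties

We rescale to $\tau=1$ and replace $(X,\delta)$ by $(X\wedge1,\delta\mathbf 1\{X<1\})$, which affects neither $W$ nor $R$. We also write $\rho$ for $\rho/2$.

We treat the general contrast $\theta=e_1\mu_1+e_2\mu_2$ with $\rho\le|e_i|\le1/\rho$, for which
$$\sigma^2=\sum_ie_i^2E\psi_i^2/n_i,\qquad\gamma=\sigma^{-3}\sum_ie_i^3E\psi_i^3/n_i^2 .$$
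For permutations we always take $e=\pm(1,-1)$. Replacing $e$ by $-e$ exchanges the tails, so only upper tails need a proof.

Candidate curves are written as $S_i'=e^{-B_i'}$, with contrast $\theta(B')$, and $\|\cdot\|$ is the supremum over $i$ and $t<1$. The set $\{D\le x^2/2\}$ is compact and convex in the hazards. Its image under $\theta(\cdot)$ is therefore a compact interval containing $\widehat\theta$. If $L(x)$ is the lower endpoint, then
$$R(\theta)>x\iff L(x)>\theta. \tag{6}$$

**Tie breaking.** Let $P$ be a law with $P(X=1)\ge\rho$, and let $U'$ be an independent uniform variable. To an observation with $X=t$ attach
$$U=\begin{cases}P(X<t)+U'P(X=t,\delta=1),&\delta=1,\\ P(X\le t)-U'P(X=t,\delta=0),&\delta=0.\end{cases}$$
Under $P$, the variable $U$ is uniform and $X=t(U)$, where $t(\cdot)$ is the quantile function. At tied times, events precede censorings. Moreover, $\delta=1$ implies $U\le1-\rho$.

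From now on, $y(u)=1-u$ and $\nu(du)=P(U\in du,\delta=1)$. Functions of time are read as functions of $u$ through $t(u)$. For a function $f(t,v)$ put
$$I[f]=\int f(t(u),y(u))\,\nu(du),\qquad H(u)=\int_0^u\frac h{y^2}\,d\nu,\qquad \bar H(t)=I[\mathbf 1_{[0,t]}h/v^2].$$
Integrating $1/v$ and $1/v^2$ over the interval belonging to each atom gives
$$B(t):=-\log S(t)=I[\mathbf 1_{[0,t]}/v],\qquad\psi_P=H(U)-\delta\,h(X)/y(U).$$
In particular, $|\psi_P|\le C$.

Let $g=h/y$. For a polynomial $F$ with $F(0)=0$ we have $EF(H(U))=\int F'(H)g\,d\nu$, so that
$$EF(\psi)=\int\{F(H-g)-F(H)+gF'(H)\}\,d\nu .$$
Together with Fubini's theorem, this yields
$$E\psi=0,\qquad E\psi^2=I[h^2/v^2],\qquad E\psi^3=\tfrac32\int_0^1S\bar H^2\,dt-I[h^3/v^3]. \tag{7}$$
Since $\rho(1-t)\le h(t)\le1-t$, we have $E\psi^2\asymp b(P)$.

For the empirical law of group $i$, the functional $I$ becomes
$$\widehat I_i[f]=\sum_{t<1}\int_{\{Y_i(t)-\Delta N_i(t)\}/n_i}^{Y_i(t)/n_i}f(t,v)\,dv .$$
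Let $\widehat Q_i$ be the empirical measure of the pairs $(U,\delta)$ in this group, with at-risk function $\widehat y(u)=\widehat Q_i(U\ge u)$ and event measure $\widehat\nu$. The $U$'s will be almost surely distinct. The events tied at $t$ then have $n_i\widehat y=Y_i(t),Y_i(t)-1,\dots$, and hence
$$\Big|\widehat I_i[f]-\int f(\cdot,\widehat y)\,d\widehat\nu\Big|\le\sup|\partial_vf|/n_i. \tag{8}$$

For a signed measure $\mathbb G$, write $[\mathbb G]_\varphi=\sup_u|\mathbb G(\varphi\mathbf 1\{U\le u\})|$. Let $Q$ be a law of $(U,\delta)$ with at-risk function $y_Q$ and event measure $\nu_Q$. Suppose that $\widehat y,y_Q\ge\rho/2$ on $[0,1-\rho]$ and that $|\partial_vf|\le C$ for $v\ge\rho/2$. Then (8) gives, uniformly in $t$,
$$\widehat I_i[\mathbf 1_{[0,t]}f]=\int\mathbf 1_{[0,t]}f(\cdot,y_Q)\,d\nu_Q+O\big(n_i^{-1}+[\widehat Q_i-Q]_1+[\widehat Q_i-Q]_{\delta f(\cdot,y_Q)}\big). \tag{9}$$

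## Appendix B: An explicit approximation of the confidence limit

This section is deterministic. Assume $Y_i(1)\ge\rho n_i/2$, so that $v\ge\rho/2$ in $\widehat I_i$. Fix bounded, nonnegative, nondecreasing, right-continuous reference functions $B_1,B_2$, and put $h_i(t)=\int_t^1e^{-B_i}$. The linearization of $\theta(B')-\theta(B)$ is
$$\vartheta(B')=-\sum_ie_i\int h_i\,d(B_i'-B_i)=-\sum_ie_i\int_0^1e^{-B_i}(B_i'-B_i)\,dt .$$
For $0<s\le cm$ let $\lambda_i=se_i/n_i$, with $c$ so small that $|\lambda_i|\le\rho/8$. With $\kappa(a)=\log(1-a)+a/(1-a)$, define
$$B_i^s(t)=\widehat I_i\Big[\frac{\mathbf 1_{[0,t]}}{v-\lambda_ih_i}\Big],\qquad\widehat K(s)=\sum_in_i\widehat I_i[\kappa(\lambda_ih_i/v)].$$

**Lemma 1.** *The pair $B^s$ minimizes $D+s\vartheta$, and $D(B^s)=\widehat K(s)$. If $x\ge0$ and $\widehat K(s)=x^2/2$, then*
$$0\le\theta(B^s)-L(x)\le C\,(s/m)\,\|B^s-B\|^2 .$$

*Proof.* Let $|a(t)|\le\rho/4$. A jump $\beta$ of $B_i'$ at $t$ contributes
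$$\Delta N_i\log(1-e^{-\beta})-(Y_i-\Delta N_i-n_ia)\beta$$
to $\ell_i+n_i\int a\,dB_i'$. This is maximal at $\beta=\log\{(Y_i-n_ia)/(Y_i-\Delta N_i-n_ia)\}$. Substitution gives
$$\max_{B_i'}\Big\{\ell_i(B_i')+n_i\int a\,dB_i'\Big\}=\ell_i(\widehat S_i)-n_i\widehat I_i[\log(1-a/v)]. \tag{10}$$
The choice $a=\lambda_ih_i$ proves the first two claims.

Let $D_s(B')$ be the excess of $D+s\vartheta$ over its minimum. It is a sum of two nonnegative terms, one for each group. Applying (10) with $a=\lambda_ih_i+\zeta\mathbf 1_{[0,t]}$, where $|\zeta|\le\rho/8$, gives
$$D_s(B')\ge n_i\zeta\{B_i'(t)-B_i^s(t)\}-Cn_i\zeta^2 .$$
Put $\Delta=\|B'-B^s\|$ and $\omega=\min(\Delta^2,\Delta)$. Optimizing over $\zeta$, $t$ and $i$ yields $D_s(B')\ge cm\omega$.

Now suppose $D(B')\le D(B^s)$. Then $B'$ is finite, and $\vartheta(B')-\vartheta(B^s)\ge cm\omega/s$. For $p,q\ge0$,
$$|e^{-p}-e^{-q}+e^{-q}(p-q)|\le\min\{(p-q)^2,|p-q|\}.$$
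Also $\|e^{-B^s}-e^{-B}\|\le r:=\min(1,\|B^s-B\|)$. Therefore
$$\theta(B')-\theta(B^s)\ge(cm/s-C)\,\omega-Cr\Delta .$$
For small $s/m$, the right side is nonnegative if $\Delta\ge1$, and it is at least $-C(s/m)r^2$ if $\Delta\le1$. Since $B^s$ is itself feasible, the lemma follows. ∎

## Appendix C: Two probability bounds

**Lemma 2.** *Let $M_j$ be finitely many independent random measures, each equal to zero or to a unit mass at a point $(U,\delta)$. Suppose that their total mass $|M|$ has mean at most $N$, and put $\mathbb G=N^{-1}\sum_j(M_j-EM_j)$. For fixed functions with $|\varphi|\le1$ and $|k|\le1$, and for $1\le w\le N$,*
$$\Pr\big([\mathbb G]_\varphi>C\sqrt{w/N}\big)+\Pr\big(|(\mathbb G\otimes\mathbb G)(k)|>Cw/N\big)\le Ce^{-w}.$$

*Proof.* For $a\ge0$ we have $Ee^{a|M|}\le\exp\{N(e^a-1)\}$. Symmetrize with independent signs $\zeta_j$. Given the $M_j$, the supremum is a maximum of partial sums of independent symmetric variables. By Lévy's inequality, its tail is at most twice that of the full sum. For $0<a\le1$ we obtain
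$$Ee^{aN[\mathbb G]_\varphi}\le2Ee^{2a|\sum\zeta_jM_j(\varphi)|}\le4Ee^{2a^2|M|}\le4e^{CNa^2}.$$
Markov's inequality with $a=\sqrt{w/N}$ gives the first bound.

For the second, let $r=w+1$ and $\bar M_j=M_j-EM_j$. The exponential moment above shows that $|M|$ has $L^r$-norm at most $CN$. The diagonal of $\sum_{j,l}(\bar M_j\otimes\bar M_l)(k)$ is at most $2(|M|+N)$ in absolute value.

The off-diagonal part is four times the average, over all index sets $J$, of the sum over $j\in J$ and $l\notin J$. For fixed $J$, the two families are independent and can be symmetrized in turn. This bounds the $L^r$-norm of that sum by
$$4\Big\|\sum_{j\in J,\,l\notin J}\zeta_j\zeta_l(M_j\otimes M_l)(k)\Big\|_r\le4r\,\big\||M|\big\|_r\le CrN .$$
Here we used Khintchine's inequality $\|\sum\zeta_ja_j\|_r\le(r\sum a_j^2)^{1/2}$ twice, together with Minkowski's inequality. Markov's inequality for the $r$th moment finishes the proof. ∎

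The next lemma follows the Fourier approach to finite populations of Erdős and Rényi (1959). Theorem 3.1 of Hu et al. (2007) is a closely related statement.

**Lemma 3.** *Let $\xi_j$ be independent Bernoulli$(p_j)$ variables with sum $\Xi$. Put $d_j=p_j(1-p_j)$ and assume $d=\sum d_j\ge1$. Let $V=\sum b_j(\xi_j-p_j)$, where $\sum d_jb_j=0$, $\sum d_jb_j^2=1$ and $|b_j|\le C_0/\sqrt d$. Then, for all real $z$ and all integers $k$,*
$$\Big|\sqrt d\,\Pr(V\le z,\ \Xi=k)-\Phi'\Big(\frac{k-E\Xi}{\sqrt d}\Big)\Phi(z)\Big|\le\frac C{\sqrt d},$$
*where $C$ depends only on $C_0$.*

*Proof.* Put $a_j=tb_j+r/\sqrt d$, so that $\sum d_ja_j^2=t^2+r^2$. The characteristic function of $(V,(\Xi-E\Xi)/\sqrt d)$ is $f=\prod f_j(a_j)$, where $f_j$ is that of $\xi_j-p_j$. We compare it with $g=\prod g_j(a_j)=e^{-(t^2+r^2)/2}$, where $g_j(a)=e^{-d_ja^2/2}$.

For $|t|\le\sqrt d/C_0$ and $|r|\le\pi\sqrt d$, we have $|a_j|\le\pi+1$. Since $|f_j(a)|^2=1-4d_j\sin^2(a/2)$, both $|f_j|$ and $g_j$ are at most $e^{-cd_ja_j^2}$. Any mixed product with at most two factors omitted is thus bounded by $Ce^{-c(t^2+r^2)}$. Taylor's formula gives
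$$|f_j-g_j|\le Cd_j|a_j|^3,\qquad|f_j'-g_j'|\le Cd_ja_j^2,\qquad|g_j'|\le d_j|a_j| .$$
Moreover, $|a_j|\le C(|t|+|r|)/\sqrt d$ and $\sum d_j|b_ja_j|\le|t|+|r|$. Telescoping the products therefore yields
$$|f-g|+|\partial_t(f-g)|\le Cd^{-1/2}e^{-c(t^2+r^2)} .$$

Let $k'=(k-E\Xi)/\sqrt d$. By Fourier inversion,
$$\chi(t):=\sqrt d\,E(e^{\mathrm itV};\Xi=k)=\frac1{2\pi}\int_{|r|\le\pi\sqrt d}e^{-\mathrm irk'}f\,dr=\Phi'(k')e^{-t^2/2}+\Delta(t),$$
where $|\Delta|+|\Delta'|\le Cd^{-1/2}e^{-ct^2}$. Consequently $|\chi(t)-\chi(0)e^{-t^2/2}|\le Cd^{-1/2}|t|e^{-ct^2}$. Esseen's smoothing inequality states that
$$\sup_z\big|\sqrt d\Pr(V\le z,\Xi=k)-\chi(0)\Phi(z)\big|\le C\int_{-T}^T\frac{|\chi(t)-\chi(0)e^{-t^2/2}|}{|t|}\,dt+\frac{C\chi(0)}T .$$
Take $T=\sqrt d/C_0$ and use $\chi(0)=\Phi'(k')+O(d^{-1/2})$. ∎

## Appendix D: Proof of Theorem 2

We prove both parts together. In the *sampling case*, $P_1,P_2$ are as in Section 2. In the *permutation case*, $P_1=P_2=\widehat P$ and $\theta=0$. Let $B_i,h_i,H_i,\nu_i,\psi_i$ belong to $P_i$. In both cases, $\theta(B)=\theta$ and $\sigma^2\asymp1/m$. By right-continuity we may assume $x>0$.

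The change of measure follows the classical scheme of Bahadur and Ranga Rao (1960). The nonlinear remainder is handled by an anti-concentration bound, in the spirit of Chen and Shao (2007).

**Step 1: the alternative.** Let $\lambda_i=se_i/n_i$ and $Q_i=(1+\lambda_i\psi_i)P_i$. The at-risk function and event measure of $Q_i$ are
$$y_i^s=y\,(1+\lambda_iH_i),\qquad d\nu_i^s=(y_i^s-\lambda_ih_i)\,\frac{d\nu_i}y. \tag{11}$$
The second formula follows directly from $\psi_i=H_i-\delta h_i/y$. For the first, note that $y(1+\lambda_iH_i)$ vanishes at $u=1$, and that minus its differential is $(1+\lambda_iH_i)\,du-\lambda_ih_i\,d\nu_i/y=Q_i(U\in du)$.

By Taylor's formula,
$$K(s):=\sum_in_i\int\log(1+\lambda_i\psi_i)\,dQ_i=\tfrac12s^2\sigma^2\{1+O(s/m)\}.$$
We can thus fix $s\asymp x\sqrt m$ with $K(s)=x^2/2$. Then $s\sigma/x=1+O(x/\sqrt m)$. We now define a product measure $\mathbb Q$ and an event $\mathcal N$.

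*Sampling case.* If $P_{ij}$ is the law of patient $(i,j)$, then $P_{ij}(X\in dt,\delta=1)=P_{ij}(X\ge t)\,dA_i(t)$. By (3), $\psi_i$ has mean zero under every $P_{ij}$. Under $\mathbb Q$, the patients are independent with laws $(1+\lambda_i\psi_i)P_{ij}$. The event $\mathcal N$ is the whole space.

*Permutation case.* Order the pooled data by time, with events first among ties. Give patient $j$ an independent $U_j$, uniform on $((j-1)/n,j/n)$. The average law of these pairs is the tie-broken version of $\widehat P$. By (3), the patient's influence value $\psi_{(j)}$ does not depend on $U_j$. Under $\mathbb Q$, patient $j$ independently joins group $i$ with probability
$$(n_i/n)(1+\lambda_i\psi_{(j)}).$$
These two probabilities add to one because $n_1\lambda_1+n_2\lambda_2=0$. Let $\mathcal N$ be the event that group 1 receives exactly $n_1$ patients.

In both cases, let $\widehat Q_i$ be $n_i^{-1}$ times the sum of the point masses in group $i$. Then $E_{\mathbb Q}\widehat Q_i=Q_i$. If $\mathbb Q_0$ is the measure obtained for $s=0$, the law of interest is $\mathbb P=\mathbb Q_0(\cdot\mid\mathcal N)$. The log-likelihood ratio
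$$\mathcal L=\log\frac{d\mathbb Q}{d\mathbb Q_0}=\sum_in_i\int\log(1+\lambda_i\psi_i)\,d\widehat Q_i$$
has $\mathbb Q$-mean $x^2/2$. With $V=(\mathcal L-x^2/2)/x$, we obtain
$$\mathbb P(R>x)=\frac{\mathbb Q(\mathcal N)}{\mathbb Q_0(\mathcal N)}\,e^{-x^2/2}\,E_{\mathbb Q}\big(e^{-xV}\mathbf 1\{R>x\}\mid\mathcal N\big). \tag{12}$$

**Step 2: the linear statistic $V$.** We claim that, for some $\varsigma=1+O(x/\sqrt m)$,
$$\frac{\mathbb Q(\mathcal N)}{\mathbb Q_0(\mathcal N)}=1+O\Big(\frac{1+x}{\sqrt m}\Big),\qquad\sup_z|\mathbb Q(V\le z\mid\mathcal N)-\Phi(z/\varsigma)|\le\frac C{\sqrt m}, \tag{13}$$
and that $\mathbb Q(\mathcal N),\mathbb Q_0(\mathcal N)\ge c/\sqrt m$. We also claim that the patients can be split into three parts such that
$$\mathbb Q(\mathcal E\cap\{|V|\le l\}\mid\mathcal N)\le C\,(l+m^{-1/2})\,\mathbb Q(\mathcal E) \tag{14}$$
for all $l\ge0$ and every event $\mathcal E$ determined by two of the parts.

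In the sampling case, $V$ is a sum of independent centered terms bounded by $C/\sqrt m$. Its variance is
$$\varsigma^2=x^{-2}\sum_in_i\{\lambda_i^2E\psi_i^2+O(|\lambda_i|^3)\}=1+O(x/\sqrt m).$$
The third absolute moments sum to $O(m^{-1/2})$, so the Berry–Esseen theorem gives (13). Each term has variance $O(1/m)$, so there is a split in which every part has variance at least $\varsigma^2/4$. Applying the Berry–Esseen theorem to the part not involved in $\mathcal E$ gives (14).

In the permutation case, let $\xi_j$ indicate group 1 and let $p_j=E_{\mathbb Q}\xi_j$. Then $\sum p_j=n_1$ by (7). With $d_0=n_1n_2/n\asymp m$, we have $V=\sum a_j(\xi_j-p_j)$, where
$$a_j=\frac1x\log\frac{1+\lambda_1\psi_{(j)}}{1+\lambda_2\psi_{(j)}}=\frac{se_1}{xd_0}\{\psi_{(j)}+O(s/m)\},\qquad d_j=p_j(1-p_j)=\frac{d_0}n\{1+O(s/m)\}.$$
On $\mathcal N$, subtracting the $d_j$-weighted mean $\bar a$ from all $a_j$ leaves $V$ unchanged. Since $\sigma^2=E\psi^2/d_0$,
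$$\varsigma^2:=\sum d_j(a_j-\bar a)^2=(s\sigma/x)^2\{1+O(s/m)\}.$$
Lemma 3 with $k=n_1$ gives (13) and the lower bounds. For $\mathbb Q_0(\mathcal N)$, apply it with $b_j$ proportional to $\psi_{(j)}$.

For (14), sort the patients by $\psi_{(j)}$ and deal them cyclically into three parts. The empirical distribution function of the $\psi_{(j)}$ in each part is within $O(1/n)$ of the overall one. Each part thus has $\sum d_j\asymp m$, and the weighted centered sum of squares of its $a_j$ is $\asymp1$. Condition on the two parts that determine $\mathcal E$. The third part must then have a prescribed count, and its contribution to $V$ must lie in a prescribed interval of length $2l$. By Lemma 3, this has probability at most $C(l+m^{-1/2})/\sqrt m$. Dividing by $\mathbb Q(\mathcal N)$ proves (14).

**Step 3: good events.** Let $1\le w\le c_1m$ with $c_1$ small, and put $\varepsilon=\sqrt{w/m}$ and $\mathbb G_i=\widehat Q_i-Q_i$. We drop the index $i$ where possible. Consider the uniformly bounded functions
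$$\varphi\in\Big\{1,\ \frac\delta{y^s-\lambda h},\ \frac{\delta\,\kappa(\lambda h/y^s)}{\lambda^2}\Big\},\qquad
k\big((u,\delta),(u',\delta')\big)=\frac{\delta\,h(u)\mathbf 1\{u'\ge u\}}{y^s(u)\{y^s(u)-\lambda h(u)\}} .$$
Let $\mathcal G_w$ be the event that, in both groups, $[\mathbb G]_\varphi\le C\varepsilon$ for these $\varphi$ and $|(\mathbb G\otimes\mathbb G)(k)|\le C\varepsilon^2$.

Write $\mathbb G=\sum_{a=1}^3\mathbb G^{(a)}$ according to the three parts. Then
$$\mathbb G\otimes\mathbb G=\sum_a(\mathbb G-\mathbb G^{(a)})\otimes(\mathbb G-\mathbb G^{(a)})-\sum_a\mathbb G^{(a)}\otimes\mathbb G^{(a)} .$$
No term in either decomposition involves all three parts. By Lemma 2, if $C$ is large enough, $\mathcal G_w^c$ is covered by a bounded number of events, each determined by two parts and of probability at most $Ce^{-w}$. Hence (14) gives
$$\mathbb Q(\mathcal G_w^c\cap\{|V|\le l\}\mid\mathcal N)\le C(l+m^{-1/2})e^{-w},\qquad\mathbb Q(\mathcal G_w^c\mid\mathcal N)\le C\sqrt m\,e^{-w}. \tag{15}$$

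**Step 4: the confidence limit on $\mathcal G_w\cap\mathcal N$.** On this event $\widehat y(1-\rho)\ge\rho/2$, so Appendix B applies with the reference functions $B_i$.

Take $f=\log(1-\lambda h/v)$. Its first two derivatives in $v$ are $O(|\lambda|)$. By (8) and Taylor's formula,
$$\widehat I[f]=\int f(\cdot,y^s)\,d\widehat\nu+\int(\widehat y-y^s)\,\partial_vf(\cdot,y^s)\,d\nu^s+\lambda(\mathbb G\otimes\mathbb G)(k)+O(|\lambda|\varepsilon^2).$$
From (11) we get the two identities
$$\partial_vf(\cdot,y^s)\,d\nu^s=\frac{\lambda h\,d\nu}{y\,y^s}=d\log(1+\lambda H),\qquad\delta f(\cdot,y^s)+\log(1+\lambda H)=\log(1+\lambda\psi).$$
By Fubini's theorem, $\int\widehat y\,d\log(1+\lambda H)=\int\log(1+\lambda H)\,d\widehat Q$. It follows that
$$\widehat I[f]+\lambda\int h\,dB=\int\log(1+\lambda\psi)\,d\widehat Q+O(|\lambda|\varepsilon^2).$$
Multiplying by $n_i$, summing over the groups and using (10), we obtain
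$$D(B^s)+s\vartheta(B^s)=\mathcal L+O(s\varepsilon^2). \tag{16}$$

The same identities, integrated against $Q$, show that
$$\int\log(1+\lambda\psi)\,dQ=\int f(\cdot,y^s)\,d\nu^s+\lambda\int\frac hy\,d\nu=\int\kappa(\lambda h/y^s)\,d\nu^s .$$
Also $d\nu^s/(y^s-\lambda h)=d\nu/y$, and $\sum n_i\lambda_i^2\le Cx^2$. So (9) yields
$$\|B^s-B\|\le C\varepsilon,\qquad\widehat K(s)=\tfrac12x^2\{1+O(\varepsilon)\}. \tag{17}$$

We now adjust $s$ so that the likelihood constraint holds exactly. For $|a|\le1/4$ we have $a\kappa'(a)=a^2/(1-a)^2\ge\kappa(a)$. Thus $\log\widehat K$ has slope at least one as a function of $\log s$. By (17), there is $s'=s\{1+O(\varepsilon)\}$ with $\widehat K(s')=x^2/2$. The explicit formula for $B^s$ gives $\|B^{s'}-B^s\|\le C\varepsilon$. With $D_s$ as in the proof of Lemma 1,
$$0\le D_s(B^{s'})\le D_s(B^{s'})+D_{s'}(B^s)=(s-s')\{\vartheta(B^{s'})-\vartheta(B^s)\}\le Cs\varepsilon^2 .$$
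Together with (16), this shows $x^2/2+s\vartheta(B^{s'})=\mathcal L+O(s\varepsilon^2)$. By Lemma 1 and Taylor's formula, $L(x)=\theta+\vartheta(B^{s'})+O(\varepsilon^2)$. Therefore
$$\frac sx\{L(x)-\theta\}=V+O(w/\sqrt m). \tag{18}$$

**Step 5: integration.** Let $\mathcal S$ be the symmetric difference of $\{R>x\}$ and $\{V>0\}$. By (6) and (18), there is $C_1$ such that $|V|\le C_1w/\sqrt m$ on $\mathcal S\cap\mathcal G_w\cap\mathcal N$.

Put $w^*=\lfloor c_1m\rfloor$ and cut the range of $|V|$ at the points $C_1w/\sqrt m$, $w=1,\dots,w^*$. Use (14) on the first slice and (15) on the others. On the last slice, use also that $|xV|\le Cs$ on $\mathcal N$. This gives
$$E_{\mathbb Q}(e^{-xV}\mathbf 1_{\mathcal S}\mid\mathcal N)\le\frac C{\sqrt m}\sum_{w\ge0}(w+1)\,e^{C_1x(w+1)/\sqrt m-w}+C\sqrt m\,e^{Cs-w^*}\le\frac C{\sqrt m}, \tag{19}$$
provided $x\le c\sqrt m$ with $c$ chosen small after $c_1$ and $C_1$.

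The function $v\mapsto e^{-xv}\mathbf 1\{v>0\}$ has total variation two. Hence, by (13),
$$E_{\mathbb Q}(e^{-xV}\mathbf 1\{V>0\}\mid\mathcal N)=M(x\varsigma)+O(m^{-1/2}),\qquad M(z)=e^{z^2/2}\bar\Phi(z). \tag{20}$$
The function $M$ decreases, while $zM(z)=\int_0^\infty e^{-t}\Phi'(t/z)\,dt$ increases. So $M(x\varsigma)/M(x)$ lies between $1$ and $1/\varsigma$. Finally, $M(x)\ge c/(1+x)$. Substituting (13), (19) and (20) into (12) proves Theorem 2. ∎

## Appendix E: Proof of Theorem 1

**Lemma 4.** *Let $N$ independent observations have average law $P$ with $P(X=1)\ge\rho$, and let $1\le w\le cN$. Outside an event of probability $Ce^{-w}$, their empirical law gives mass at least $\rho/2$ to $\{X=1\}$, and its values of $\mu$, $E\psi^2$ and $E\psi^3$ are within $C\sqrt{w/N}$ of those of $P$. Under (2), the same holds for each permuted group, with $P=\widehat P$ and exceptional probability $C\sqrt m\,e^{-w}$.*

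*Proof.* Apply Lemma 2 and (9) with $Q=P$ to the functions $1/v$, $h/v^2$, $h^2/v^2$ and $h^3/v^3$. The first controls $\widehat S-S$, and hence $\widehat h-h$, uniformly. We may then replace $h$ by $\widehat h$ in the other three, and (7) gives the claim. For permuted groups, argue under $\mathbb Q_0$ and divide by $\mathbb Q_0(\mathcal N)\ge c/\sqrt m$. ∎

Take $w=x^2+\log m$, and let $\gamma$ stand for $\gamma^\pi$ in the permutation case. Let $\widehat\gamma$ be the skewness computed from the empirical laws of the two groups. Outside an event of $\mathbb P$-probability $Ce^{-x^2}/\sqrt m$, Lemma 4 gives
$$Y_i(1)\ge\rho n_i/2,\qquad\widehat\sigma^2\asymp1/m,\qquad\widehat\gamma=\gamma+O(\sqrt w/m).$$

We work where these bounds hold, and use Appendix B with the *empirical* reference functions $B_i=-\log\widehat S_i$. Thus $h_i$ and $\bar H_i$ now belong to the empirical laws. Put
$$\Gamma=\sum_i\frac{e_i^3}{n_i^2}\widehat I_i[h_i^3/v^3],\qquad\Gamma'=\sum_i\frac{e_i^3}{n_i^2}\int_0^1\widehat S_i\bar H_i^2\,dt .$$
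By (7), $\widehat\gamma\,\widehat\sigma^3=\frac32\Gamma'-\Gamma$. We have $B_i^s-B_i=\lambda_i\bar H_i+O(\lambda_i^2)$ and $\kappa(a)=a^2/2+2a^3/3+O(a^4)$. Expanding $\vartheta(B^s)$ to second order and adding the quadratic term of the exponential, we find
$$\theta(B^s)=\widehat\theta-s\widehat\sigma^2-s^2\Gamma+\tfrac12s^2\Gamma'+O(s^3/m^3),$$
$$\widehat K(s)=\tfrac12s^2\widehat\sigma^2+\tfrac23s^3\Gamma+O(s^4/m^3).$$
For $0<r\le c\sqrt m$, choose $s\asymp r\sqrt m$ with $\widehat K(s)=r^2/2$. Then $s\widehat\sigma^2=r\widehat\sigma-\frac23s^2\Gamma+O(s^3/m^3)$. Lemma 1 gives $L(r)=\theta(B^s)+O(s^3/m^3)$, and hence
$$\frac{\widehat\theta-L(r)}{\widehat\sigma}=r-\frac{\widehat\gamma r^2}3+O\Big(\frac{r^3}m\Big). \tag{21}$$
This also holds at $r=0$.

By (6), $R>r$ exactly when $W$ exceeds the left side of (21). Set
$$r_\pm=x+\gamma x^2/3\pm Cx^2\sqrt w/m .$$
For large $C$ and small $c$, both numbers lie in $[0.9x,1.1x]$, and (21) implies
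$$\{R>r_+\}\subset\{W>x\}\subset\{R>r_-\}$$
outside the exceptional event. That event has probability $O(m^{-1/2})\bar\Phi(r_+)$.

Since $-(\log\bar\Phi)'(r)=r+O\{1/(1+r)\}$,
$$\log\frac{\bar\Phi(r_\pm)}{\bar\Phi(x)}=-\frac{\gamma x^3}3+O\Big(\frac{x^3\sqrt w}m+\frac x{\sqrt m}\Big)=-\frac{\gamma x^3}3+O(\eta(x)).$$
The last step uses $x^3\sqrt w\le2x^4+\log^2m$. Theorem 2 at $r_\pm$ now proves both expansions.

For the uniform bound, note that the exponent in the expansion has absolute value at most $C(1+x^3)/\sqrt m\le1+x^2/4$. The absolute error is therefore at most $C(1+x^3)e^{-x^2/4}/\sqrt m$ for $x\le c\sqrt m$. Larger $x$ are covered by monotonicity. ∎

## Appendix F: Proof of Corollaries 1 and 2

We have $0.6\le z\le\sqrt{2\log(1/\alpha)}$. For small $c$, both theorems thus apply on $[z/2,2z]$, and (2) fails with probability at most $Ce^{-2z^2}/m$.

*Likelihood ratio intervals.* On $[z/2,2z]$ we have $-(\log\bar\Phi)'\asymp z$. Under (2), Theorem 2(i) therefore gives $|q_R-z|\le C/\sqrt m$. Theorem 2(ii) at the two deterministic thresholds $z\pm C/\sqrt m$ yields
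$$\Pr\{|R(\theta)|>q_R\}=\alpha\{1+O(z/\sqrt m)\},$$
which is (5). Theorem 2(ii) was proved for general weights, and $\rho\le\mu_1/\mu_2\le1/\rho$. Taking $e=\pm(1,-\mu_1/\mu_2)$ in the same argument proves Corollary 2.

*Studentized interval.* Apply Lemma 4 to the pooled sample with $w=2z^2+\log m$. Outside an event of probability $Ce^{-2z^2}/m$, condition (2) holds and $\gamma^\pi=\gamma_0+O(\sqrt w/m)$. Put $F_g(x)=2\bar\Phi(x)\cosh(gx^3/3)$. For such data and for $x\in[z/2,2z]$, Theorem 1 gives
$$\Pr\nolimits^\pi(|W^\pi|>x)=F_{\gamma_0}(x)e^{O(\eta(z))},\qquad\Pr\{|W(\theta)|>x\}=F_\gamma(x)e^{O(\eta(z))}.$$
On this interval, $-(\log F_g)'\asymp z$ for $g\in\{\gamma,\gamma_0\}$. Hence $F_{\gamma_0}(q_0)=\alpha$ for some deterministic $q_0=z+O(z^2/\sqrt m)$, and $q_W=q_0+O\{\eta(z)/z\}$. It follows that
$$\Pr(\theta\notin I_W)=\alpha\,\frac{\cosh(\gamma q_0^3/3)}{\cosh(\gamma_0q_0^3/3)}\,e^{O(\eta(z))}+O(e^{-2z^2}/m).$$
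The first term is at least $ce^{-z^2}$, so it absorbs the second. The function $\log\cosh$ is 1-Lipschitz, and $(|\gamma|+|\gamma_0|)\,|q_0^3-z^3|=O(z^4/m)$. This proves (4).

*Power.* Under (2), both quantiles are at most $2z$. Apply Lemma 4 with $w=cm\theta^2$. Outside an event of probability $Ce^{-cm\theta^2}$, we have $|\widehat\theta-\theta|\le|\theta|/2$, and by (21) both intervals lie within $Cz/\sqrt m$ of $\widehat\theta$. They therefore exclude zero once $|\theta|$ exceeds a large multiple of $z/\sqrt m$. ∎
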